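# Waiting for Neighbors: Volume Growth and the Worst-Case Cost of Stragglers in Distributed Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Anytime MiniBatch fixes the time that nodes compute in an epoch, whereas conventional methods fix the work and wait for stragglers. If compute times have mean $\mu$ and variance $\sigma^2$, the resulting speedup on $n$ nodes is at most $1+(\sigma/\mu)\sqrt{n-1}$. That bound models a global barrier, but in a fully distributed system a node waits only for its neighbors. We prove that on every connected network the term $\sqrt{n-1}$ can be replaced, in the long run, by a universal constant times
$$\Big(\sum_{r\ge1}V(r)^2/r^3\Big)^{1/4},$$
where $V(r)$ is the largest number of nodes within $r$ hops of a node. The bound allows arbitrary dependence between nodes within an epoch. Independent compute times attain it, up to a universal constant, on every vertex-transitive network. On any other network of diameter $D$ they attain it up to $O((\log 2D)^{1/4})$. We also solve the design problem: among all networks with $n$ nodes and diameter at most $D$, the smallest worst-case term has order $\sqrt{n/D}+(\log n)^{1/4}$.

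## 1 Introduction

Synchronous distributed optimization alternates between computing gradients and averaging them. In a *fixed minibatch* (FMB) method every node computes a prescribed number of gradients, so slow nodes delay the others. Ferdinand, Al-Lawati, Draper and Nokleby (2019) proposed *Anytime MiniBatch* (AMB), in which nodes stop at a deadline and report what they have. Their wall time theorem assumes only a mean and a variance for the compute time. It bounds the speedup of AMB over FMB by $1+(\sigma/\mu)\sqrt{n-1}$.

AMB is designed for an arbitrary communication graph, yet the graph does not appear in this bound. The reason is that each FMB epoch is charged the largest of the $n$ compute times. This is accurate when the number of consensus rounds per epoch is at least the diameter. Many decentralized methods use only one round (Duchi et al., 2012). A delay then spreads one hop per epoch, and delays in distant parts of the network overlap instead of adding up. A sparse topology is therefore a competing remedy for stragglers. To know what AMB gains, one must know how much the topology has already gained.

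We answer this question under the same mean-variance assumption. Let $V(r)$ and $v(r)$ be the largest and smallest sizes of a ball of radius $r$, and let $\sigma\le\mu$. We show that the worst-case time per FMB epoch is $\mu+\sigma\Gamma(G)$, where
$$
c\Big(\sum_{r\ge1}\frac{v(r)^2}{r^3}\Big)^{1/4}\le\Gamma(G)\le C\Big(\sum_{r\ge1}\frac{V(r)^2}{r^3}\Big)^{1/4}.
$$
The constants are universal. We assume no degree bound, no polynomial growth and no embedding in a lattice.

Sparsity alone turns out to give little protection: a bounded-degree expander has $\Gamma$ of order $\sqrt{n/\log n}$. No connected topology keeps $\Gamma$ bounded as $n$ grows. We also find the optimal trade-off between $\Gamma$ and the diameter.

## 2 Related work

The $\sqrt{n-1}$ bound comes from moment inequalities for the expected maximum (Arnold and Groeneveld, 1979; Bertsimas et al., 2006). Rajsbaum and Sidi (1994) studied waiting for neighbors with exponential times, where the slowdown is logarithmic in the degree. Neglia et al. (2020) advocate sparse topologies as a way to mitigate stragglers. The closest work on general graphs is that of Zeng et al. (2018) on fork-join networks with regularly varying service times. They give a necessary condition for non-vanishing throughput in terms of volume growth, and a sufficient condition through embeddings in lattices. Our single-scale lower bound in App. D.2 is a version of their argument.

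On a lattice, the finishing time is a last passage time. Cox et al. (1993) and Martin (2002) gave moment conditions for its linear growth. Ganguly et al. (2024) showed that finite variance is not sufficient in the plane. They build a path that bends slightly at many scales, and our lower bound adapts this idea. Baslingker, Spivak and Virág (2026a,b) found the exact condition for linear growth, and the order of growth, on lattices of every dimension. In view of these works we claim no novelty for rings or for equal-sided tori of fixed dimension. Our contribution is a bound that is uniform over all graphs and sharp over all vertex-transitive graphs.

A general graph has no coordinates in which to measure the slope of a path, so we work only with its speed. The resulting estimate, Lemma 1, is in the tradition of Dorronsoro (1985), Jones (1990) and the quantitative metric differentiation of Azzam and Schul (2014). The adaptive partition in Lemma 2 goes back to Birman and Solomjak (1967). Our proofs do not rely on the results of these papers.

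## 3 System model and algorithms

The network is a connected undirected graph $G$ with $n\ge2$ nodes, hop distance $d$ and diameter $D$. Let $B(i,r)=\{j:d(i,j)\le r\}$. The global FMB minibatch has size $b$, and node $i$ needs time $T_i(t)\ge0$ to compute its $b/n$ gradients in epoch $t$.

**Assumption 1.** The $T_i(t)$ have a common distribution with mean $\mu$ and variance $\sigma^2>0$. The vectors $(T_1(t),\dots,T_n(t))$ are i.i.d. across epochs. Their coordinates may be arbitrarily dependent.

Some condition across epochs is necessary. If every node keeps one compute time forever, the slowest node sets the pace on any graph.

**FMB:** A node begins its next minibatch once it and its neighbors have finished the current one. The time $F_i(t)$ at which node $i$ finishes epoch $t$ satisfies
$$
F_i(t)=T_i(t)+\max_{j\in B(i,1)}F_j(t-1),\qquad F_i(0)=0. \tag{1}
$$
The expected time for $\tau$ epochs is $S_F(\tau)=\mathbb E\max_iF_i(\tau)$.

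**AMB:** We use the calibration of Ferdinand et al. (2019, Lemma 6). Each epoch lasts $(1+n/b)\mu$, which gives an expected minibatch of at least $b$ when nodes progress linearly through their samples. Thus $S_A(\tau)=\tau(1+n/b)\mu$.

As in that paper, we compare compute times. A deterministic communication time would add the same amount per epoch to both methods. With $\kappa$ consensus rounds per epoch, (1) holds for the graph that joins nodes at distance at most $\kappa$. All our results apply to that graph.

## 4 Analysis

We first express $S_F$ as a maximum over paths. We then prove two deterministic facts about paths and use them to bound the expected time per epoch. Throughout, $c$ and $C$ denote positive universal constants that may change between occurrences.

### 4.1 Preliminaries

A *site* is a pair (node, epoch). A *path* is a sequence of nodes $\gamma(t)$ with $d(\gamma(t),\gamma(t+1))\le1$. Unrolling (1) gives
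$$
S_F(\tau)=\mathbb E\max_\gamma\sum_{t=1}^{\tau}T_{\gamma(t)}(t).
$$
This is subadditive in $\tau$, so the time per epoch $\lambda=\lim S_F(\tau)/\tau=\inf S_F(\tau)/\tau$ exists. Optimal paths in blocks of $\tau$ epochs can be joined if the blocks are separated by $D$ epochs. Hence
$$
\lambda\tau\le S_F(\tau)\le\lambda(\tau+D). \tag{2}
$$

Let $V(r)=\max_i|B(i,r)|$ and $v(r)=\min_i|B(i,r)|$, and define
$$
\Phi(G)=\Big(\sum_{r=1}^\infty\frac{V(r)^2}{r^3}\Big)^{1/4},\qquad
\phi(G)=\Big(\sum_{r=1}^\infty\frac{v(r)^2}{r^3}\Big)^{1/4}.
$$
Both are at least $1$. For $j\ge0$ put
$$
w_j=2^{-j}V(2^j),\qquad \omega_j=\sum_{i\ge0}2^{-|i-j|/4}w_i .
$$
Monotonicity of $V$ and Young's convolution inequality give
$$
c\,\Phi^4\le\sum_jw_j^2\le\sum_j\omega_j^2\le C\,\Phi^4. \tag{3}
$$

### 4.2 Sample path analysis

Let $\tau=2^J$ and fix a path $\gamma$ indexed by $0,\dots,\tau$. An *interval* $I=[t,t']$ has integer endpoints and length $|I|=t'-t\ge1$. It is *dyadic* if it has the form $[a2^j,(a+1)2^j]\subseteq[0,\tau]$. Define
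$$
s(I)=\frac{d(\gamma(t),\gamma(t'))}{|I|}\in[0,1],\qquad \alpha(I)=s(I)^{3/4}.
$$
For dyadic $Q$, we measure the departure from constant speed by
$$
e(Q)=\max_{I\subseteq Q}|I|\,|\alpha(I)-\alpha(Q)|.
$$
The power $3/4$ makes this measure more sensitive on slow paths, which may linger in a dense part of the network.

**Lemma 1.** *Every path in every graph satisfies $\sum_{Q}e(Q)^2/|Q|\le C\tau$, where the sum is over dyadic intervals.*

Lemma 1 is proved in App. B. For $0\le j\le J$ define $\delta_j(\gamma)\ge0$ by
$$
\delta_j(\gamma)^2=\frac1\tau\sum_{i=0}^J2^{-|i-j|}\sum_{|Q|=2^i}\frac{e(Q)^2}{|Q|}.
$$
The lemma gives a budget shared by all scales:
$$
\sum_j\delta_j(\gamma)^2\le C. \tag{4}
$$
The next lemma shows that paths that spend little of this budget at a given scale can visit only a small family of site sequences.

**Lemma 2.** *There is a universal $C_1$ with the following property. Let $0\le j\le J$ and $\ell=2^j$, and let $h\ge1$ and $N\ge\tau/\ell$ be integers. Let $\mathcal S(N,j,h)$ be the set of sequences $((\gamma(t_a),t_a))_{a=1}^N$ with $t_1<\dots<t_N$, where $\gamma$ ranges over paths with $\ell\,\delta_j(\gamma)\le h$. Then*
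$$
|\mathcal S(N,j,h)|\le n(\tau+1)^2\big[C_1\ell(1+\omega_jh)\big]^N .
$$

Lemma 2 is proved in App. C. Knowing the speed of a path says little about which node it will visit next. Once that node is chosen, however, the speed nearly determines the time of the visit. This saving is available on every graph.

### 4.3 Expected time analysis

**Theorem 3.** *Under Assumption 1, every connected network satisfies*
$$\lambda\le\mu+C\sigma\,\Phi(G).$$

**Theorem 4.** *For every connected network and all $0<\sigma\le\mu$, there are i.i.d. nonnegative compute times with mean $\mu$ and variance $\sigma^2$ for which*
$$
\lambda\ge\mu+c\,\sigma\max\Big\{\phi(G),\ \max_{r\ge1}\sqrt{V(r)/r}\Big\}.
$$

The proofs are in App. A and App. D. For fixed $0<\sigma\le\mu$, let $\Gamma(G)$ be the supremum of $(\lambda-\mu)/\sigma$ under Assumption 1. All our estimates of $\Gamma$ are uniform in $\mu$ and $\sigma$.

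**Corollary 5.**

*(a) If $V(r)\le Kv(r)$ for all $r$, then $cK^{-1/2}\Phi\le\Gamma\le C\Phi$. In particular, $\Gamma=\Theta(\Phi)$ uniformly over all vertex-transitive networks.*

*(b) Every connected network satisfies $c\,\Phi/(\log 2D)^{1/4}\le\Gamma\le C\Phi$.*

Corollary 5 is proved in App. E.

Two features of these results deserve comment. First, the upper bound permits dependence between nodes and the lower bound uses none. On a vertex-transitive network, correlated slowdowns therefore worsen the worst case by at most a constant factor.

Second, the fourth root has a direct explanation. Stragglers tuned to the scale $2^j$ cost about $\sigma\sqrt{w_j}$ per epoch. If that scale receives a share $a_j$ of the variance and a speed variation $\delta_j$, it contributes about $\sigma\sqrt{a_j\delta_jw_j}$. Maximizing the total subject to $\sum a_j\le1$ and $\sum\delta_j^2\le1$ gives $\sigma(\sum w_j^2)^{1/4}$.

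## 5 Wall time analysis

Combining Theorems 3 and 4 with (2) gives the network version of the wall time theorem of Ferdinand et al. (2019, Theorem 7).

**Theorem 6.** *Under Assumption 1, for every $\tau\ge1$,*
$$
\frac{S_F(\tau)}{S_A(\tau)}\le\Big(1+\frac D\tau\Big)\Big(1+C\,\frac\sigma\mu\,\Phi(G)\Big).
$$
*If $\sigma\le\mu$, there are i.i.d. compute times such that, for every $\tau\ge1$,*
$$
\frac{S_F(\tau)}{S_A(\tau)}\ge\Big(1+\frac nb\Big)^{-1}\Big(1+c\,\frac\sigma\mu\,\phi(G)\Big).
$$

Thus, when $\tau\ge D$, $b\ge n$ and $\sigma\le\mu$, the largest speedup of AMB on a vertex-transitive network is $\Theta(1+(\sigma/\mu)\Phi(G))$.

A designer who keeps FMB may choose the network to make $\Gamma$ small. The diameter should also be small, since it is the number of epochs that information needs to cross the network. The next theorem gives the optimal trade-off over all networks, with no symmetry assumption.

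**Theorem 7.** *For all integers $1\le D_0<n$, the minimum of $\Gamma(G)$ over connected networks with $n$ nodes and diameter at most $D_0$ is*
$$
\Theta\big(\sqrt{n/D_0}+(\log n)^{1/4}\big).
$$

Theorem 7 is proved in App. E, where the optimal order is attained by a comb. In particular, for fixed $0<\sigma\le\mu$, the largest speedup of AMB tends to infinity with $n$ however the network is chosen.

## 6 Evaluation on standard topologies

Substituting ball sizes into Theorems 3 and 4 gives the following orders.

| Network | $\Gamma(G)$ |
|---|---|
| Complete graph or hub-and-spoke | $\sqrt n$ |
| Hypercube | $\sqrt{n/\log n}$ |
| Bounded degree and diameter $O(\log n)$ | $\sqrt{n/\log n}$ |
| Equal-sided torus of fixed dimension $k\ge2$ | $n^{(k-1)/(2k)}$ |
| $a\times m$ torus, $a\le m$ | $\sqrt a\,(\log(2m/a))^{1/4}$ |
| Ring with $\kappa\le n/2$ consensus rounds | $\sqrt\kappa\,(\log(n/\kappa))^{1/4}$ |

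In the second and third rows, $V(r)=O(n^{0.9})$ for $r$ below a small multiple of $\log n$. The remaining radii contribute $O(n^2/\log^2n)$ to $\Phi^4$, and the choice $r=D$ in Theorem 4 gives the matching lower bound.

The last row shows how extra consensus rounds gradually restore the global barrier. The table also shows that size and diameter do not determine the answer. A square torus and a ring with $\sqrt n$ rounds both have effective diameter $\Theta(\sqrt n)$, but their costs are $n^{1/4}$ and $(n\log n)^{1/4}$.

## 7 Conclusion

We bounded the cost of waiting for neighbors, on any network, by an explicit function of its ball sizes. The bound determines the largest speedup of AMB up to constants whenever balls of equal radius have comparable sizes. It also identifies the best achievable order at each diameter. For individual networks with very unequal balls, a gap of at most $O((\log 2D)^{1/4})$ remains.

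## A Proof of Theorem 3

We split the compute times into levels and apply Lemma 2 to each level. The budget (4) then limits what one path can collect from all levels together.

Fix $G$, let $\tau=2^J\to\infty$, and number the epochs $0,\dots,\tau$. Put $Y=(T-\mu)_+/\sigma$ at each site, so that $\mathbb EY^2\le1$. It suffices to show
$$
\mathbb E\max_\gamma\sum_{t=0}^{\tau}Y_{\gamma(t)}(t)\le C\Phi\tau+o(\tau). \tag{5}
$$

The *levels* are the integers $k\ge0$ with $2^k<\sqrt\tau$. Let $p_k=\mathbb P(Y>2^k)$. Then $\sum_k4^kp_k\le4/3$, and
$$
Y\le1+\sum_k2^k\mathbf 1\{Y>2^k\}+(Y-\sqrt\tau)_+ .
$$
The first term contributes $\tau+1$ to (5). The last term, summed over all sites, has expectation at most $n(\tau+1)/\sqrt\tau=o(\tau)$.

Let $N_k(\gamma)$ count the sites of $\gamma$ with $Y>2^k$. It remains to bound $\sum_k2^kN_k(\gamma)$. Levels with $N_k(\gamma)<\tau^{1/4}$ contribute at most $2\tau^{3/4}$.

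**A good event.** Put $h_j(\gamma)=\max\{1,\lceil2^j\delta_j(\gamma)\rceil\}$. By (4), $h_j(\gamma)\le C_2\tau$ for a universal $C_2$. Consider all integer tuples $(k,j,h,N)$ in which $k$ is a level and
$$
0\le j\le J,\qquad 1\le h\le C_2\tau,\qquad \max\{\tau^{1/4},\tau2^{-j}\}\le N\le\tau+1,
$$
$$
C_1p_k2^j(1+\omega_jh)\le\tfrac12. \tag{6}
$$
The good event is that, for every such tuple, no sequence in $\mathcal S(N,j,h)$ has $Y>2^k$ at all of its sites.

The sites of a sequence lie in different epochs, so they all have $Y>2^k$ with probability $p_k^N$. There are polynomially many tuples. By Lemma 2, the good event fails with probability at most $Cn\tau^C2^{-\tau^{1/4}}$. Since always $\sum_k2^kN_k\le2\sqrt\tau(\tau+1)$, the failure contributes $o(1)$ to (5).

**Summing the levels.** Assume the good event and fix any path $\gamma$. Define
$$
z_j=2^{-j}\big(1+\omega_jh_j(\gamma)\big)\le2^{-j}+2^{-j}\omega_j+\omega_j\delta_j(\gamma).
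$$
By (3), (4) and the Cauchy–Schwarz inequality, $\sum_jz_j\le C\Phi^2$.

Assign each level $k$ with $N_k\ge\tau^{1/4}$ to the smallest $j\ge0$ such that $2^j\ge\tau/N_k$. Then $j\le J$ and $N_k\le2\tau2^{-j}$. The sites counted by $N_k$ form a sequence in $\mathcal S(N_k,j,h_j(\gamma))$. Therefore (6) must fail for this tuple, which gives
$$
2^{-j}\le\sqrt{2C_1p_kz_j}.
$$

For each $j$ that receives a level, let $k(j)$ be the largest level it receives. The $k(j)$ are distinct. Summing over these $j$,
$$
\sum_{k:\,N_k\ge\tau^{1/4}}2^kN_k
\le4\tau\sum_j2^{k(j)-j}
\le C\tau\sum_j\sqrt{4^{k(j)}p_{k(j)}z_j}
\le C\tau\Big(\sum_k4^kp_k\Big)^{1/2}\Big(\sum_jz_j\Big)^{1/2}.
$$
The right side is at most $C\Phi\tau$. This proves (5). ∎

## B Proof of Lemma 1

**Dyadic speeds.** For $x,a\ge0$,
$$
x^{3/2}-a^{3/2}-\tfrac32a^{1/2}(x-a)\ge\tfrac12\big(x^{3/4}-a^{3/4}\big)^2. \tag{7}
$$
This is clear for $a=0$. Otherwise scale to $a=1$ and write $x=y^4$. The difference of the two sides is then $\frac12y^3(y-1)^2(y+2)\ge0$.

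Let $s_j$ be the step function on $[0,\tau]$ that equals $s(Q)$ on each dyadic $Q$ of length $2^j$. Put $E_j=\int s_j^{3/2}\in[0,\tau]$. By the triangle inequality, the average of $s_{j-m}$ over such a $Q$ is at least $s(Q)$. Integrating (7) therefore gives
$$\int\big(s_{j-m}^{3/4}-s_j^{3/4}\big)^2\le2(E_{j-m}-E_j).$$
Telescoping,
$$
\sum_{j=m}^J\int\big(s_{j-m}^{3/4}-s_j^{3/4}\big)^2\le2m\tau. \tag{8}
$$

**Arbitrary subintervals.** Fix a dyadic $Q$ of length $q=2^j$ and put $a=s(Q)$. For $0\le m\le j$, let $\beta_m$ be the maximum of $|R|\,|\alpha(R)-\alpha(Q)|$ over dyadic $R\subseteq Q$ of length $2^{-m}q$. Let $H=\sum_m2^{m/4}\beta_m$. We claim that
$$
e(Q)\le CH. \tag{9}
$$

For $x,y\ge0$ we have $|x^{4/3}-y^{4/3}|\le\frac43(y^{1/3}|x-y|+|x-y|^{4/3})$. Hence each dyadic $R\subseteq Q$ of length $2^{-m}q$ satisfies
$$
|R|\,|s(R)-a|\le\tfrac43\Big(a^{1/4}\beta_m+q^{-1/3}(2^{m/4}\beta_m)^{4/3}\Big).
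$$
Every interval $I\subseteq Q$ can be partitioned into dyadic intervals, with at most two of each length. The triangle inequality gives
$$
|I|s(I)\le a|I|+W,\qquad W=\tfrac83\big(a^{1/4}H+q^{-1/3}H^{4/3}\big).
$$
Apply this also to the at most two intervals that complete $I$ to $Q$. The endpoints of $\gamma$ on $Q$ are at distance $aq$, so $|I|s(I)\ge a|I|-2W$. Thus $|s(I)-a|\le2W/|I|$.

If $H=0$, this proves (9). Otherwise we use
$$|x^{3/4}-a^{3/4}|\le\min\{a^{-1/4}|x-a|,\ |x-a|^{3/4}\}.$$
If the first term of $W$ is the larger one, then $|I|\,|\alpha(I)-\alpha(Q)|\le2Wa^{-1/4}\le CH$. If not, then $|I|\,|\alpha(I)-\alpha(Q)|\le q^{1/4}(2W)^{3/4}\le CH$. This proves (9).

**Summation.** By Cauchy–Schwarz, $H^2\le C\sum_m2^{3m/4}\beta_m^2$. Also
$$\beta_m^2\le2^{-m}q\int_Q\big(s_{j-m}^{3/4}-s_j^{3/4}\big)^2.$$
Combining these with (8) and (9),
$$
\sum_Q\frac{e(Q)^2}{|Q|}\le C\sum_{m\ge0}2^{-m/4}\,2m\tau\le C\tau. \qquad\blacksquare
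$$

## C Proof of Lemma 2

We first count the choices for one step of approximately known speed.

**Lemma 8.** *Let $q\ge1$ be an integer, $H\ge1$ and $\alpha\ge0$. Suppose $V(r)\le Ar^{3/4}$ for $1\le r\le q$. Fix a node $x$. The number of pairs $(y,u)$, with $y$ a node and $u\in\{1,\dots,q\}$, such that*
$$
d(x,y)\le u,\qquad \big|d(x,y)^{3/4}u^{1/4}-\alpha u\big|\le H
$$
*is at most $q+13AHq^{3/4}$.*

*Proof.* Write $r=d(x,y)$. If $\alpha u\le2H$, then $r^{3/4}\le3Hu^{-1/4}$. For each $u$ this leaves at most $1+3AHu^{-1/4}$ nodes. Summing over $u$ gives at most $q+4AHq^{3/4}$ pairs.

If $\alpha u>2H$, then
$$
\tfrac12\alpha u^{3/4}\le r^{3/4}\le\tfrac32\alpha u^{3/4}.
$$
In particular $r\ge1$, and $\alpha\le2$ because $r\le u$. At most $\frac32A\alpha q^{3/4}$ nodes $y$ can occur in such pairs.

Suppose $u_1<u_2$ both occur in such pairs with the same $y$. The last display gives $u_2\le3^{4/3}u_1$, and
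$$
\tfrac34\alpha u_2^{-1/4}(u_2-u_1)\le\alpha\big(u_2^{3/4}-u_1^{3/4}\big)\le2Hu_1^{-1/4}.
$$
Hence $u_2-u_1\le4H/\alpha$. Each $y$ therefore occurs at most $1+4H/\alpha\le6H/\alpha$ times. This adds at most $9AHq^{3/4}$ pairs. ∎

Now take a sequence $((y_a,t_a))_a\in\mathcal S(N,j,h)$ and a path that produces it. We attach to it a short description of the speed of the path. We then count the descriptions, and the sequences that share a description.

**The tree.** Let $g(Q)=\log_2\max\{1,|Q|/\ell\}$. The definition of $\delta_j$ gives
$$
\sum_Q\big(2^{-g(Q)}e(Q)/h\big)^2=\frac{\ell\tau\delta_j^2}{h^2}\le\frac\tau\ell\le N. \tag{10}
$$
Starting from $[0,\tau]$, split an interval $Q$ in half whenever $|Q|>\ell$ or $e(Q)>h$. Unit intervals have $e(Q)=0$, so this produces a finite binary tree $\mathcal T$.

Fewer than $N$ split intervals are longer than $\ell$. By (10), at most $N$ others are split. Thus $|\mathcal T|\le4N$. Also
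$$
\sum_{Q\in\mathcal T}g(Q)\le\sum_{m\ge1}\frac{m\tau}{2^m\ell}\le2N. \tag{11}
$$

**The labels.** Label each $Q\in\mathcal T$ with the nonnegative integers
$$
\nu(Q)=\lceil e(Q)/h\rceil,\qquad m(Q)=\lfloor|Q|\alpha(Q)/h\rfloor.
$$
Since $\ln(2+x)\le1+x^2$ for $x\ge0$, we have
$$\ln(1+\nu(Q))\le g(Q)+1+\big(2^{-g(Q)}e(Q)/h\big)^2.$$
By (10) and (11),
$$
\prod_{Q\in\mathcal T}(1+\nu(Q))\le\exp(7N). \tag{12}
$$

There are at most $C^N$ trees with at most $4N$ intervals. On a given tree, the sum of $\prod_Q(1+\nu(Q))^{-2}$ over all labelings $\nu$ is at most $(\pi^2/6)^{4N}$. Hence at most $C^N$ labelings satisfy (12).

The label $m$ at the root has at most $\tau+1$ values. If $R$ is a child of $Q$, then $|m(R)-m(Q)/2|\le\nu(Q)+1$. This leaves at most $3(1+\nu(Q))$ values for $m(R)$. By (12), there are at most $(\tau+1)C^N$ labeled trees in total.

**Locating the steps.** Let $Q_a$ be the smallest interval of $\mathcal T$ that contains $I_a=[t_a,t_{a+1}]$. If $Q_a$ is not a leaf, its midpoint is interior to $I_a$. Each non-leaf therefore occurs at most once among the $Q_a$.

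The leaves partition $[0,\tau]$, and the midpoint of a non-leaf is never interior to a leaf. It follows that the midpoints of $Q_1,\dots,Q_{N-1}$ are nondecreasing. The list $(Q_a)$ is thus determined by its multiplicities, and there are at most $2^{5N}$ lists.

A *description* consists of the labeled tree, the list $(Q_a)$ and the first site. There are at most $n(\tau+1)^2C^N$ descriptions.

**Sequences with a given description.** Suppose $(y_a,t_a)$ is known. Write $Q=Q_a$, $q=|Q|\le2^{g(Q)}\ell$ and $\alpha=m(Q)h/q$. Then $|\alpha-\alpha(Q)|\le h/q$. With $u=t_{a+1}-t_a\le q$,
$$
\big|d(y_a,y_{a+1})^{3/4}u^{1/4}-\alpha u\big|=u\,|\alpha(I_a)-\alpha|\le e(Q)+h\le(1+\nu(Q))h.
$$
To bound ball sizes, round $r$ up to a power of two and use $w_i\le2^{|i-j|/4}\omega_j$. This gives
$$
V(r)\le3\,\omega_j\,\ell^{1/4}\,2^{g(Q)/2}\,r^{3/4}\qquad(1\le r\le q).
$$
By Lemma 8, the next site has at most
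$$
C\ell(1+\omega_jh)\cdot4^{g(Q)}(1+\nu(Q))
$$
possible values. The factor $4^{g(Q)}(1+\nu(Q))$ is at most $2$ for a leaf. Its product over all non-leaves is at most $C^N$, by (11) and (12).

Each description therefore corresponds to at most $[C\ell(1+\omega_jh)]^N$ sequences. Multiplying by the number of descriptions proves the lemma. ∎

## D Proof of Theorem 4

### D.1 Normalization

Call a bounded random variable $Y\ge0$ *sparse* if $0<\mathbb P(Y>0)\le1/2$. Let $\lambda(Y)$ be the time per epoch when the sites carry i.i.d. copies of $Y$. Put $R(Y)=\lambda(Y)/\sqrt{\mathbb EY^2}$.

By Cauchy–Schwarz, a sparse $Y$ has $(\mathbb EY)^2\le\operatorname{Var}Y$. Therefore
$$
T=\mu+\sigma\,\frac{Y-\mathbb EY}{\sqrt{\operatorname{Var}Y}}\ge\mu-\sigma\ge0.
$$
This variable has the required mean and variance, and it gives $(\lambda-\mu)/\sigma\ge R(Y)-1$.

If $Y$ is a fair Bernoulli variable, a path can choose the larger of the values at two adjacent nodes in every epoch. Then $\lambda(Y)\ge3/4$, so $(\lambda-\mu)/\sigma\ge1/2$.

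Since $\max\{R-1,1/2\}\ge R/3$, it suffices to find sparse variables for which $R(Y)$ is at least a constant times each term in the theorem.

### D.2 One scale

Fix an integer $r\ge1$ and a ball of radius $r$ with $V(r)$ nodes. Let $Y$ be Bernoulli with parameter $1/(rV(r))\le1/2$. Divide time into blocks of $3r$ epochs. With probability at least $1/2$, the ball contains a site with $Y=1$ during the first $r$ epochs of a block.

Choose one such site from each block that has one. The chosen sites are at least $2r$ epochs apart and at most $2r$ hops apart, so a single path visits them all. Thus $\lambda(Y)\ge1/(6r)$ and
$$
R(Y)\ge\tfrac16\sqrt{V(r)/r}. \tag{13}
$$

### D.3 Many scales

The path will travel along a diameter of $G$. At each scale it changes speed slightly and makes short side trips to collect stragglers.

**Parameters.** Put $\varepsilon=1/36$, $\rho_a=16^a$ and $u_a=v(\rho_a)/\rho_a$. Monotonicity of $v$ gives $\phi^4\le C\sum_{a\ge0}u_a^2$. The indices with $\rho_a>\varepsilon D$ contribute at most $C(n/D)^2$ to this sum, and (13) with $r=D$ accounts for them.

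We may therefore assume that the remaining indices form a nonempty set $\{0,\dots,M\}$. It suffices to obtain
$$
R(Y)\ge c\sqrt U,\qquad U=\Big(\sum_{a=0}^Mu_a^2\Big)^{1/2}. \tag{14}
$$

Let $\theta_a=u_a/U$ for $a<M$, and let $\theta_M=1$. For $0\le a\le M$ define
$$
\eta_a=\varepsilon\max_{0\le i\le M}2^{-|a-i|}\theta_i,\qquad
\ell_a=\frac{\rho_a}{\eta_a^2},\qquad h_a=\frac{\rho_a}{\eta_a}.
$$
Then
$$
\eta_a\le\varepsilon,\qquad \sum_a\eta_a^2\le4\varepsilon^2,\qquad Z:=\sum_a\eta_au_a\ge\varepsilon U. \tag{15}
$$
Consecutive $\eta_a$ differ by a factor of at most $2$, and $\eta_M=\varepsilon$. It follows that $\ell_{a-1}\le\ell_a/4$ and $h_a\le\rho_M/\varepsilon\le D$. Connectivity gives $v(r)\ge\min\{r+1,n\}$ for integer $r$, so $u_a\ge1$ for $a\le M$.

**The distribution.** Independently for each site and each $a$, give the site an *$a$-mark* with probability $p_a=1/(\ell_ah_au_a)$. Let $Y$ be the largest value of $h_au_a$ among the marks of the site, and let $Y=0$ if it has none. Since $\sum_ap_a\le2\varepsilon^2$, this variable is sparse. Moreover,
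$$
\mathbb EY^2\le\sum_ap_a(h_au_a)^2=Z. \tag{16}
$$

**The construction.** Let $o_0,\dots,o_D$ be a shortest path between two nodes at distance $D$. For real $z$, let $\pi(z)\in[0,D]$ be the distance from $z$ to $2D\mathbb Z$, and put $P(z)=o_{\lfloor\pi(z)\rfloor}$. Then
$$d(P(z),P(z'))\le|z-z'|+1.$$

Take $\tau\ge\ell_M$. We build a continuous piecewise affine function $f:[0,\tau]\to\mathbb R$ in stages $a=M,M-1,\dots,0$. Its segments are *active* or *frozen*, and frozen segments never change. Initially $f=0$ and $[0,\tau]$ is active. At the start of stage $a$, every active segment will have length at least $\ell_a$ and slope in $[-1/4,1/4]$.

At stage $a$, cut each active segment into blocks with lengths in $[\ell_a,2\ell_a]$. A site $(y,t)$ is a *candidate* for a block if $t$ lies in its middle third and there is a real $z$ with
$$
|z-f(t)|\le h_a,\qquad d(y,P(z))\le\rho_a .
$$
A block with no $a$-marked candidate stays active and unchanged. In every other block, do the following.

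1. Select one $a$-marked candidate $(y,t)$ and a corresponding $z$, by a fixed rule.
2. Replace $f$ on the block by the two-piece affine function through $(t,z)$ with the same endpoint values.
3. Freeze $[t-6\rho_a,t+6\rho_a]$.
4. Freeze either of the two remaining segments if its slope lies outside $[-1/4,1/4]$. Keep the others active.

Step 2 changes slopes by at most $3h_a/\ell_a=3\eta_a\le1/4$, so $f$ is always $1/2$-Lipschitz. The segments in step 4 have length at least $\ell_a/3-6\rho_a\ge\ell_a/4$. Hence the requirements for the next stage hold.

**One path visits all selected sites.** The final $f$ passes through every selected $(t,z)$. Consider distinct sites $(y,t)$ and $(y',t')$ selected at stages $a\ge a'$. Then $|t-t'|\ge6\rho_a$. This follows from step 3 if $a>a'$, and from the middle-third condition if $a=a'$. Consequently
$$
d(y,y')\le2\rho_a+\tfrac12|t-t'|+1\le|t-t'|.
$$
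The selected sites can therefore be joined, in time order, by a single path.

**Half of the time remains active.** By (15), step 3 freezes a total length of at most
$$\sum_a12\rho_a\frac{\tau}{\ell_a}\le48\varepsilon^2\tau.$$

Before step 2, the derivative $f'$ is constant on a block, and the change in $f'$ has integral zero there. Stage $a$ thus increases $\int(f')^2$ by at most $9\eta_a^2\tau$. The final function has $\int(f')^2\le36\varepsilon^2\tau$. Segments frozen in step 4 have $|f'|>1/4$, so their total length is at most $576\varepsilon^2\tau$.

Since $624\varepsilon^2<1/2$, at least half of $[0,\tau]$ is active at every stage. Stage $a$ therefore has at least $\tau/(4\ell_a)$ blocks.

**Each block succeeds with constant probability.** The middle third of a block contains at least $\ell_a/4$ integers $t$. Since $h_a\le D$, the window $[f(t)-h_a,f(t)+h_a]$ contains a segment of length $h_a$ on which $\pi$ is an isometry.

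Choose at least $h_a/(4\rho_a)$ points in that segment, spaced $4\rho_a$ apart. Because $o_0,\dots,o_D$ is a shortest path, the balls of radius $\rho_a$ around their images under $P$ are disjoint. Each $t$ thus supplies at least $h_au_a/4$ candidates, and the block has at least $1/(16p_a)$ candidates.

The blocks and candidates of stage $a$ depend only on marks of higher index. Conditionally on those marks, each block succeeds with probability at least $1-\exp(-1/16)\ge1/17$.

**Conclusion.** A site selected at stage $a$ has $Y\ge h_au_a$. The expected weight of the path is therefore at least
$$
\sum_a\frac{\tau}{68\,\ell_a}\,h_au_a=\frac{Z\tau}{68}.
$$
Letting $\tau\to\infty$ and using (15) and (16) gives $R(Y)\ge\sqrt Z/68\ge c\sqrt U$. This proves (14), and with it Theorem 4. ∎

## E Proofs of Corollary 5 and Theorem 7

**Corollary 5.** Part (a) follows from $\Phi\le\sqrt K\,\phi$. For (b), note that $w_j=n2^{-j}$ once $2^j\ge D$. By (3),
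$$\Phi^4\le C\log(2D)\max_jw_j^2.$$
Theorem 4 gives $\Gamma\ge c\max_j\sqrt{w_j}$, and the claim follows. ∎

**Theorem 7, lower bound.** Every connected network has $v(r)\ge r+1$ for $r<n$. Hence $\phi^4\ge\sum_{r<n}1/r\ge\ln n$. If the diameter is at most $D_0$, then also $V(D_0)=n$. Theorem 4 gives
$$\Gamma\ge c\max\big\{(\log n)^{1/4},\ \sqrt{n/D_0}\big\}.$$

**Theorem 7, upper bound.** For $D_0\le2$, use the complete graph. Otherwise put $L=\lfloor D_0/3\rfloor$ and take a path of $L$ nodes as a spine. Divide the other nodes into $m=\lceil(n-L)/L\rceil\le n/L$ paths, called teeth, of at most $L$ nodes each. Join one end of tooth $a$ to spine node $\lceil aL/m\rceil$. The resulting comb has diameter at most $3L-1\le D_0$.

A ball of radius $r$ contains at most $2r+1$ spine nodes. It meets at most $2+(2r+1)m/L$ teeth, each in at most $2r+1$ nodes. Therefore $V(r)\le C(r+r^2n/D_0^2)$, and
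$$
\Phi^4\le C\sum_{r\le D_0}\Big(\frac1r+\frac{rn^2}{D_0^4}\Big)+\sum_{r>D_0}\frac{n^2}{r^3}
\le C\Big(\log n+\frac{n^2}{D_0^2}\Big).
$$
Theorem 3 completes the proof. ∎
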